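\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\Ot}{\widetilde{O}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\title{A Quantum Algorithm for Excitatory Hopfield Networks and the BCS Free Energy at Any Coupling Strength}
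\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms for nonlinear networks usually follow an iteration, and their cost is multiplied at every step. In this paper the equilibrium is computed directly. We reduce the matrix equation $Z=H+\Phi(\tanh Z)$ to one linear system on a tree. If the solution has a certain Lyapunov certificate, the entries of $\tanh Z$ can be estimated from block-encodings at a query cost set by the certificate and independent of the dimension.

Our main result is that a small certificate always exists when the weights are nonnegative and the biases are at least $\eta>0$. This holds at any coupling strength and with an arbitrary Hermitian hopping matrix between the neurons. Precision $\eps$ then costs $\Ot(\alpha/\eta\eps)$ queries, where $\alpha\ge1$ is the normalization of the input. The bound is optimal up to logarithms for $\eta\ge1$. Classical algorithms with sparse access need $2^{\Omega(\alpha)}$ queries in the worst case, already for zero weights. As a consequence, the BCS free energy per site, for on-site attraction and any block-encoded hopping matrix, can be estimated to $\eps$ times the energy scale with $\Ot(\eps^{-2})$ queries, at any coupling and any positive temperature. For signed weights and for the Hartree--Fock equation, the algorithm applies when a gain measured at the solution is below one. For signed weights this threshold is sharp.
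\end{abstract}

\section{Introduction}

A Hopfield network with graded neurons \cite{hopfield} computes by relaxing to a solution of $\y=\tanh(\bb+W\y)$. A multilayer perceptron (MLP) is the special case in which $W$ is strictly block triangular. The same equation appears in physics with a matrix in place of the vector, because the sigmoid is the Fermi function. There it is called a self-consistent field equation. Examples are the Hartree--Fock equation and the Bogoliubov--de Gennes (BdG) gap equation of superconductivity \cite{degennes}. In all these problems there are many unknowns, each of order one, and the nonlinearity acts on each of them. It is natural to ask whether the exponential speedups of quantum linear algebra survive in this regime.

In \cite{shao}, Shao stored the signals of a network in amplitudes and applied the sigmoid to all neurons at once by a parallel swap test. The dependence on the width can then be logarithmic. However, each step calls the previous one many times, and the stated cost of $N$ batch iterations contains a factor $\eps^{-N}$. Accordingly, the speedups claimed there for MLPs and Hopfield networks concern a small number of layers or iterations. Later work reduced the factor paid per step. In \cite{rattew}, Rattew et al.\ evaluate $N$ nonlinear layers of width $n$ at cost $\mathrm{polylog}(n/\eps)^N$. In \cite{sun}, Sun et al.\ estimate $N$ nested expectations at cost $\eps^{-1}\log^{O(N)}(1/\eps)$.

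Other methods avoid the repetition by restricting the problem. The quantum Hopfield network of \cite{rebentrost} replaces the nonlinear recall by a matrix inversion. Carleman methods \cite{liu,wu} treat polynomial systems under stability or weak nonlinearity assumptions. Special matrix equations, such as Riccati equations, are solved in \cite{means,rodenas}. For fermions, the noninteracting problem can be handled in time polylogarithmic in the number of sites \cite{stroeks}. The self-consistent algorithm of Ko et al.\ \cite{ko} measures the density between iterations, so its cost is linear in the number of atoms.

In this paper we do not follow any iteration. The results are as follows.

(1) For a general equation $Z=H+\Phi(\tanh Z)$, we give an algorithm whose query cost does not depend on the dimension, provided that the solution has a Lyapunov certificate of known size (Theorem \ref{thm:general}). The condition concerns the solution alone. No initial guess is needed, and the equation may have exponentially many other solutions.

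(2) For \emph{excitatory} networks, that is, for nonnegative weights and biases at least $\eta>0$, the certificate always exists. This remains true when the neurons are also coupled by an arbitrary hopping matrix, which covers the BdG gap equation with a pinning field. The nonnegative equilibrium can be read to precision $\eps$ with $\Ot(\alpha/\eta\eps)$ queries, where $\alpha$ is the input normalization (Theorem \ref{thm:main}). For symmetric weights it gives the global minimum of a generally nonconvex free energy. We deduce an algorithm for the on-site BCS free energy that needs no pinning field and no promise on the solution (Corollary \ref{cor:bcs}).

(3) For signed weights and for the Hartree--Fock equation, a certificate exists when a gain at the solution is below one (Corollaries \ref{cor:signed} and \ref{cor:hf}).

(4) The bound in (2) is optimal up to logarithms for $\eta\ge1$, neither of its sign conditions can be dropped, and the threshold for signed weights in (3) is sharp. Classical algorithms need exponentially many queries for the problem in (2) (Theorem \ref{thm:lower}). This last bound is inherited from the linear case \cite{montanaro}. What is new is that strong nonlinear feedback does not destroy the speedup.

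The method starts from the expansion of $\tanh$ into simple poles. Each pole is a resolvent, so a solution is a branched continued fraction, which is the Schur complement of a matrix on a tree. Trees were used in this way by Farhi et al.\ \cite{fgg} for NAND formulas, and a similar representation underlies the quadratic matrix equations of free probability \cite{helton}. The idea that quantum subroutines can be composed without losing a factor at each level is developed in the theory of transducers \cite{bjy}; see \cite{low,an} for recent versions for block-encodings. The certificate in (2) comes from a Ward identity, of the kind known in superconductivity since \cite{nambu}. It shows that the solution is its own certificate.

The paper is organized as follows. Section \ref{sec:inverse} gives the quantum subroutine. Section \ref{sec:linear} constructs the linear system and proves the general theorem. Sections \ref{sec:exc} and \ref{sec:signed} treat excitatory and signed networks. Section \ref{sec:lower} contains the lower bounds.

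\medskip
{\bf Notation.} We write $\|\cdot\|$ for the Euclidean or operator norm, and $\sigma_1,\sigma_2,\sigma_3$ for the Pauli matrices. A block-encoding of a possibly rectangular matrix is a unitary that contains it as the block selected by ancillas in state $|0\rangle$. A vector is a matrix with one column. A query is one use of a given block-encoding or its inverse, possibly controlled. Products and linear combinations are formed as in \cite{gslw}. Dimensions of input registers are powers of two, and $0<\eps\le1/2$. The notation $\Ot$ hides powers of the logarithms of $\alpha,\Gamma,1/\eta,1/\gamma,1/\eps$, but no dependence on the dimension. The letter $k$ bounds the number of qubits on which the given block-encodings act.

\section{Estimating an entry of an inverse matrix}
\label{sec:inverse}

We will need to estimate a number of the form $\q^\dag M^{-1}\p$ with no bound on the condition number of $M$. Two short approximate solutions turn out to be enough. The argument is a variant of the effective spectral gap lemma \cite{lmrss} and of witness size estimation \cite{ito}. A related augmented matrix is used in \cite{dalzell}.

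We use one standard fact, singular value thresholding \cite{gslw}. Given a block-encoding of $N/\mu$ and $0<\tau\le\mu/4$, there is a test with $O(\mu/\tau)$ queries whose acceptance operator is a function of $N^\dag N$. It accepts with probability at least $0.99$ on singular values at most $\tau$, and with probability at most $0.01$ on singular values above $2\tau$.

\begin{proposition}\label{prop:inverse}
Let $\mu,R\ge1$ and $0<\delta\le1$ be known, and let $M/\mu$, $\p/\mu$, $\q/\mu$ be block-encoded. Suppose there are vectors $\x,\y$ with
\[
\|\x\|,\|\y\|\le R,\qquad \|M\x-\p\|,\ \|M^\dag\y-\q\|\le\delta/R,\qquad |\q^\dag\x|\le1 .
\]
Then $s=\q^\dag\x$ can be estimated to precision $600\delta$, with probability at least $0.9$, using $O(\mu R^2/\delta)$ queries.
\end{proposition}

\begin{proof}
For a complex guess $t$ with $|t|\le2$, put
\[
N=\begin{pmatrix}M&\p/R\\ \q^\dag/R&t/R^2\end{pmatrix},\quad
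\xi=\begin{pmatrix}-\x/R\\1\end{pmatrix},\quad
\zeta=\begin{pmatrix}-\y/R\\1\end{pmatrix},\quad
|*\rangle=\begin{pmatrix}0\\1\end{pmatrix}.
\]
The matrix $N/5\mu$ has a block-encoding with $O(1)$ queries, and $\|\xi\|,\|\zeta\|\le\sqrt2$. Let $\Pi_\tau$ project onto the right singular vectors of $N$ with singular value at most $\tau$. Fix $\delta\le\rho\le1/600$, set $\tau=20\rho/R^2$, and apply the threshold test to $|*\rangle$.

Suppose $|t-s|\le\rho$. Then $\|N\xi\|\le2\rho/R^2$, so $\|(I-\Pi_\tau)\xi\|\le0.1$. Since $\langle*|\xi\rangle=1$, we get $\|\Pi_\tau|*\rangle\|\ge0.9/\sqrt2$. The test accepts with probability at least $0.4$.

Suppose $|t-s|\ge300\rho$. The number $\y^\dag\p-s=\y^\dag(\p-M\x)+(M^\dag\y-\q)^\dag\x$ has modulus at most $2\delta$. Hence $N^\dag\zeta=\theta|*\rangle+\mathbf r$ with $|\theta|\ge298\rho/R^2$ and $\|\mathbf r\|\le\rho/R^2$. Also $\|\Pi_{2\tau}N^\dag\zeta\|\le2\sqrt2\,\tau$. Therefore $\|\Pi_{2\tau}|*\rangle\|\le(40\sqrt2+1)/298<0.2$, and the test accepts with probability at most $0.05$.

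Now keep a disc of radius $r$ that contains $s$, starting with the unit disc. Put $\rho=r/600$ and test the $O(1)$ points of a $\rho$-net of the disc, repeating each test to separate the two cases. Some point passes, and every point that passes is within $r/2$ of $s$. Take one as the new center and halve $r$. Stop when $r<600\delta$. In the $j$-th round from the end, $O(j)$ repetitions make the failure probability at most $2^{-j}/10$. The total cost is $\sum_jO(j2^{-j}\mu R^2/\delta)=O(\mu R^2/\delta)$.
\end{proof}

\section{Linearization of self-consistent equations}
\label{sec:linear}

\subsection{Self-consistent equations}

Let $\cH,\cE$ be finite dimensional spaces and let $H$ be Hermitian on $\cH$. Let $A,B:\cH\to\cH\otimes\cE$ be contractions. We are given numbers $\alpha\ge1$ and $0\le g\le\alpha$, and block-encodings of $H/\alpha$, $A$ and $B$. An \emph{equilibrium} is a Hermitian matrix $Z$ with
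\begin{equation}\label{eq:scf}
Z=H+\Phi(Y),\qquad Y=\tanh Z,\qquad \Phi(X)=gA^\dag(X\otimes I)B .
\end{equation}
Here $\tanh$ is a matrix function. Note that $\|Z\|\le2\alpha$. The sigmoid is covered by an affine change of variables, since $1/(1+e^{-x})=(1+\tanh(x/2))/2$.

Let $\omega$ range over the numbers $(j+\frac12)\pi$ with $j\in\mathbb Z$. We use the classical expansions
\begin{equation}\label{eq:poles}
\chi(x):=\frac{\tanh x}{x}=\sum_\omega\frac1{x^2+\omega^2},\qquad
\ln\cosh x=\sum_\omega\ln\frac{|x-\ii\omega|}{|\omega|}.
\end{equation}
For a Hermitian $Z$, put $G_\omega=(Z-\ii\omega)^{-1}$. Then $G_\omega^\dag=G_{-\omega}$ and $\|G_\omega\|\le1/|\omega|$. Define
\[
\cX(Q)=\sum_\omega G_\omega^\dag QG_\omega=\sum_\omega G_\omega QG_\omega^\dag .
\]
This map preserves the semidefinite order, and $\cX(I)=\chi(Z)\preceq I$.

\begin{definition}
A \emph{certificate} for an equilibrium $Z$ is a matrix $Q\succeq0$ such that
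\begin{equation}\label{eq:cert}
Q\succeq I+gC^\dag(\cX(Q)\otimes I)C\qquad\text{for }C=A\text{ and }C=B.
\end{equation}
\end{definition}

Our goal is to estimate $\langle v|Y|u\rangle$, where $|u\rangle,|v\rangle$ are block-encoded vectors of norm at most one. The algorithm does not know $Q$. It only knows numbers $S\le\Gamma$ such that
\begin{equation}\label{eq:size}
\|Q\|\le\Gamma,\qquad \langle u|\cX(Q)|u\rangle\le S,\qquad \langle v|\cX(Q)|v\rangle\le S .
\end{equation}
The choice $S=\Gamma$ is always valid.

\subsection{The linear system}

Fix an integer $L\ge1$ and a power of two $K\ge2$. In this subsection, sums over $\omega$ are restricted to the $2K$ values with $|\omega|<K\pi$. Put
\[
Y_K=\sum_\omega G_\omega=\sum_\omega\frac{Z}{Z^2+\omega^2},\qquad
\ell=\sum_\omega\frac{\pi}{|\omega|}=O(\log K).
\]
By (\ref{eq:poles}) and $\sum_{j\ge K}(j+\frac12)^{-2}\le1/K$, we have $\|Y_K\|\le1$ and $\|Y-Y_K\|\le\alpha/K$.

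Let $\cK$ have basis $\{|\omega\rangle\}$, and let $|e\rangle=\sum_\omega|\omega\rangle$. The levels of the tree are
\[
\cH_0=\cH\otimes\cK,\qquad \cH_{l+1}=\cH_l\otimes\cE\otimes\cK .
\]
Operators on $\cH$ act on the first factor. The maps $A$ and $B$ act on the first factor and append a factor $\cE$. The operator $\hat\omega$ multiplies by the frequency in the last factor $\cK$. On $\bigoplus_{l=0}^L\cH_l$ define
\begin{equation}\label{eq:M0}
(M_0\x)_l=(H-\ii\hat\omega)\x_l+\sqrt g\,(A^\dag\otimes\langle e|)\x_{l+1}-\sqrt g\,B\x_{l-1}\otimes|e\rangle ,
\end{equation}
where $\x_{-1}=\x_{L+1}=0$. This matrix is built from the input and does not involve $Z$.

The unknown equilibrium supplies approximate solutions for $M_0$ and $M_0^\dag$. For $0\le l<L$, set
\begin{align*}
\x_0&=\sum_\omega G_\omega|u\rangle\otimes|\omega\rangle,&
\x_{l+1}&=\sqrt g\sum_\omega G_\omega B\x_l\otimes|\omega\rangle,\\
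\y_0&=\sum_\omega G_\omega^\dag|v\rangle\otimes|\omega\rangle,&
\y_{l+1}&=-\sqrt g\sum_\omega G_\omega^\dag A\y_l\otimes|\omega\rangle .
\end{align*}
Then $(Z-\ii\hat\omega)\x_l$ equals $|u\rangle|e\rangle$ for $l=0$, and equals $\sqrt g\,B\x_{l-1}\otimes|e\rangle$ for $l\ge1$. For $l<L$, the middle term of (\ref{eq:M0}) is $\Phi(Y_K)\x_l$. Substituting $H=Z-\Phi(Y)$ gives
\begin{equation}\label{eq:right}
(M_0\x)_l=\delta_{l0}|u\rangle|e\rangle-E_l\x_l,\qquad
E_l=\begin{cases}\Phi(Y-Y_K),&l<L,\\ \Phi(Y),&l=L.\end{cases}
\end{equation}
The adjoint is
\[
(M_0^\dag\y)_l=(H+\ii\hat\omega)\y_l-\sqrt g\,(B^\dag\otimes\langle e|)\y_{l+1}+\sqrt g\,A\y_{l-1}\otimes|e\rangle .
\]
Since also $H=Z-\Phi(Y)^\dag$, the same computation gives
\begin{equation}\label{eq:left}
(M_0^\dag\y)_l=\delta_{l0}|v\rangle|e\rangle-E_l^\dag\y_l .
\end{equation}

It remains to rescale the large frequencies. Put $d_\omega=\max\{\alpha,2^{\lceil\log_2(|\omega|/\pi)\rceil}\}$, so that $\max\{\alpha,|\omega|/\pi\}\le d_\omega\le\alpha+|\omega|$. Let $\hat d$ multiply by $d_\omega$ in the last factor $\cK$. Let $|f\rangle=\sum_\omega d_\omega^{-1/2}|\omega\rangle$, which has norm at most $\sqrt\ell$. Define
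\[
M=\hat d^{-1/2}M_0\hat d^{-1/2},\qquad \p=|u\rangle|f\rangle\in\cH_0,\qquad \q=|v\rangle|f\rangle\in\cH_0 .
\]

\begin{proposition}\label{prop:tree}
Suppose $Z$ has a certificate satisfying (\ref{eq:size}). Put $\tilde\x=\hat d^{1/2}\x$ and $\tilde\y=\hat d^{1/2}\y$. Then $\q^\dag\tilde\x=\langle v|Y_K|u\rangle$, and
\begin{gather}
\|\tilde\x\|^2,\ \|\tilde\y\|^2\le R^2:=2\ell(1+\alpha S),\label{eq:R}\\
\|M\tilde\x-\p\|,\ \|M^\dag\tilde\y-\q\|\le\sqrt S\,\big(\alpha^2/K+\alpha e^{-L/2\Gamma}\big).\label{eq:res}
\end{gather}
\end{proposition}

\begin{proof}
The first identity follows from the definition of $\x_0$. Let $a_l=\x_l^\dag Q\x_l$. Then $a_0\le\langle u|\cX(Q)|u\rangle\le S$, and by (\ref{eq:cert}),
\[
a_{l+1}\le g\,\x_l^\dag B^\dag(\cX(Q)\otimes I)B\,\x_l\le a_l-\|\x_l\|^2\le(1-1/\Gamma)a_l .
\]
Summing the middle inequality gives $\sum_{l<L}\|\x_l\|^2+a_L\le S$. Since $Q\succeq I$, we obtain
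\[
\sum_{l\le L}\|\x_l\|^2\le S,\qquad \|\x_L\|^2\le Se^{-L/\Gamma}.
\]
From $\|G_\omega\|\le1/|\omega|$ we get $\x_0^\dag|\hat\omega|\x_0\le\ell$ and $\x_{l+1}^\dag|\hat\omega|\x_{l+1}\le g\ell\|\x_l\|^2$. Hence $\|\tilde\x\|^2\le\alpha S+\ell(1+gS)\le R^2$. Finally, $\|E_l\|\le\alpha^2/K$ for $l<L$, $\|E_L\|\le\alpha$, and $\hat d\succeq I$. So (\ref{eq:right}) gives (\ref{eq:res}) for $\tilde\x$. The proof for $\tilde\y$ is the same, with $A$ in place of $B$ and (\ref{eq:left}) in place of (\ref{eq:right}).
\end{proof}

\subsection{Simulation on a quantum computer}

The two propositions combine into the following procedure.

\begin{description}
\item[Algorithm 1: Reading an equilibrium]
\item[Step 1] Put $\delta=\eps/1200$. Choose $K\ge2\alpha/\eps$ and $L$ so that the right side of (\ref{eq:res}) is at most $\delta/R$. This is possible with $K=(\alpha\Gamma/\eps)^{O(1)}$ and $L=O(\Gamma\log(\alpha\Gamma/\eps))$.
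\item[Step 2] Build block-encodings of $M/\mu$, $\p/\mu$, $\q/\mu$, where $\mu=1+\pi+2\sqrt\ell$.
\item[Step 3] Run the procedure of Proposition \ref{prop:inverse} and output its estimate.
\end{description}

We explain Step 2. A basis vector of $\cH_l$ is stored as a counter $l$, a register for $\cH$, and $L+1$ slots of type $\cE\otimes\cK$. Unused factors are set to zero, and this condition is checked with a flag qubit. The matrix $M$ is a sum of four terms.

The first two are $H\hat d^{-1}$ and $-\ii\hat\omega\hat d^{-1}$. They have normalizations $1$ and $\pi$, and need only the block-encoding of $H/\alpha$ and rotations controlled by slot $l$. The third maps level $l$ to level $l+1$ by $-(B\otimes|f\rangle)(g/\hat d)^{1/2}$, and has normalization $\sqrt\ell$. To implement it, apply the rotation for $(g/\hat d)^{1/2}$ and swap slot $l+1$ to a fixed position. Then apply $B$, prepare $|f\rangle/\sqrt\ell$, swap back and increase the counter. The vector $|f\rangle$ is constant on $O(\log K)$ dyadic intervals, so it takes $\mathrm{polylog}\,K$ gates to prepare. The fourth term is, up to sign, the adjoint of the third with $A$ in place of $B$.

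Thus one use of $M/\mu$ costs $O(1)$ queries and $\Ot(k\Gamma)$ other gates. The rotations are computed accurately enough that the success probability changes by at most $0.1$ in total, which costs only logarithmic factors.

\begin{theorem}\label{thm:general}
At most one equilibrium of (\ref{eq:scf}) has a certificate. If it has one satisfying (\ref{eq:size}), then Algorithm 1 estimates $\langle v|Y|u\rangle$ to precision $\eps$, with probability at least $2/3$, using
\[
O\Big(\frac{1+\alpha S}{\eps}\log^{3/2}\frac{\alpha\Gamma}{\eps}\Big)
\]
queries. It uses $\Ot(k\Gamma)$ qubits and $\Ot(k\Gamma)$ other gates per query.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:tree} and Step 1, Proposition \ref{prop:inverse} applies. It estimates $\langle v|Y_K|u\rangle$ to precision $\eps/2$ with $O(\mu R^2/\delta)=O(\ell^{3/2}(1+\alpha S)/\eps)$ queries. Moreover $\|Y-Y_K\|\le\eps/2$.

If two equilibria have certificates, run the algorithm with bounds valid for both. With positive probability its output is within $\eps$ of both matrix elements. Since $\eps,u,v$ are arbitrary, the two matrices $Y$ agree, and so do the two matrices $Z$.
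\end{proof}

\begin{remark}\label{rem:trace}
We may tensor $H,A,B,Z,Q$ with the identity on a second copy of $\cH$. Take $|v\rangle$ maximally entangled and $|u\rangle=(O\otimes I)|v\rangle$, where $O$ is a block-encoded contraction. Then the algorithm estimates $\Tr(OY)/\dim\cH$, and (\ref{eq:size}) holds for any $S\ge\|\cX(Q)\|$.
\end{remark}

\section{Quantum simulation of excitatory networks}
\label{sec:exc}

\subsection{Hopfield networks with hopping}

Consider $n$ neurons with real weights $W=(w_{ij})$, biases $\bb$, and a Hermitian $n\times n$ hopping matrix $T$. Let $\cH=\mathbb C^n\otimes\mathbb C^2$, with the Pauli matrices acting on the second factor. Write $\langle X\rangle_i=\frac12\Tr[(|i\rangle\langle i|\otimes I)X]$. For $\z\in\mathbb R^n$ define
\[
Z(\z)=T\otimes\sigma_3+\diag(\z)\otimes\sigma_1,\qquad m_i(\z)=\langle\sigma_1\tanh Z(\z)\rangle_i .
\]
The equilibrium equation is
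\begin{equation}\label{eq:net}
\z=\bb+W\m(\z).
\end{equation}

For $T=0$ we have $m_i=\tanh z_i$, and (\ref{eq:net}) is the usual Hopfield network. Now let $h$ be a real one-particle Hamiltonian that includes the chemical potential, let $\beta$ be the inverse temperature, and let $U>0$ be an on-site attraction. For $T=\beta h/2$ and $W=(\beta U/4)I$, equation (\ref{eq:net}) is the BdG gap equation. The gap at site $i$ is $2z_i/\beta$, and $2b_i/\beta$ is an external pinning field. Strong coupling produces many equilibria. For example, $T=0$, $W=2I$ and $b_i=0.1$ give $3^n$ of them.

As in \cite{shao}, the weights are accessed through a controlled preparation of rows, here with square-root amplitudes. For a known $g>0$ with $g\ge\max_i\sum_j|w_{ij}|$, \emph{row access with parameter $g$} means a block-encoding of
\begin{equation}\label{eq:rows}
|i\rangle\mapsto\sum_j\sqrt{|w_{ij}|/g}\;|i,j\rangle ,
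\end{equation}
together with a phase oracle for the signs of the weights. Standard sparse access provides this with $g$ equal to the row sparsity times a bound on the entries.

\subsection{Simulation on a quantum computer: reading the equilibrium}

Assume $w_{ij}\ge0$. To put (\ref{eq:net}) into the form (\ref{eq:scf}), take $H=T\otimes\sigma_3+\diag(\bb)\otimes\sigma_1$ and, for $a\in\{0,1\}$,
\[
A|i,a\rangle=\sum_j\sum_{c=0,1}\sqrt{\frac{w_{ij}}{2g}}\;|j,c\rangle\otimes|i,j,a,c\rangle,\qquad B=(\sigma_1\otimes I)A\sigma_1 .
\]
Each of $A$ and $B$ needs one use of (\ref{eq:rows}). For any matrix $X$ on $\cH$, direct multiplication gives
\begin{align}
gA^\dag(X\otimes I)A=gB^\dag(X\otimes I)B&=\sum_{i,j}w_{ij}\langle X\rangle_j\,|i\rangle\langle i|\otimes I,\label{eq:AA}\\
\Phi(X)&=\sum_{i,j}w_{ij}\langle\sigma_1X\rangle_j\,|i\rangle\langle i|\otimes\sigma_1 .\notag
\end{align}
So $\z$ solves (\ref{eq:net}) exactly when $Z(\z)$ is an equilibrium. The key step is the following identity.

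\begin{proposition}[Ward identity]\label{prop:ward}
For any $\z\in\mathbb R^n$, let $Z=Z(\z)$, $Y=\tanh Z$ and $\Delta=\diag(\z)\otimes I$. Then
\[
\cX(\Delta)=\tfrac12(\sigma_1Y+Y\sigma_1).
\]
In particular, $\|\cX(\Delta)\|\le1$ and $\langle\cX(\Delta)\rangle_i=m_i(\z)$.
\end{proposition}

\begin{proof}
Since $\sigma_1$ anticommutes with $\sigma_3$, we have $(Z+\ii\omega)\sigma_1+\sigma_1(Z-\ii\omega)=2\Delta$. Multiply by $G_\omega^\dag$ on the left and by $G_\omega$ on the right. This gives $\sigma_1G_\omega+G_\omega^\dag\sigma_1=2G_\omega^\dag\Delta G_\omega$. Sum over $|\omega|<K\pi$ and let $K\to\infty$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be any Hermitian matrix, let $w_{ij}\ge0$, and let $b_i\ge\eta$ for a known $\eta>0$. Then (\ref{eq:net}) has exactly one solution with $\z\ge0$. Put $Y=\tanh Z(\z)$.

Suppose we have block-encodings of $T/\alpha$ and $\diag(\bb)/\alpha$ with $\alpha\ge1$, and row access to $W$ with parameter $g\le\alpha$. Then any output $m_i$, any entry of $Y$, or $\Tr(OY)/2n$ for a block-encoded contraction $O$, can be estimated to precision $\eps$ with probability at least $2/3$ using
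\[
\Ot\Big(\frac{\alpha}{\eta\eps}\Big)
\]
queries, and $\Ot(k\alpha/\eta)$ other gates per query.
\end{theorem}

\begin{proof}
If $\z\ge0$, then $\cX(\Delta)\succeq0$, so $0\le m_i(\z)\le1$ by Proposition \ref{prop:ward}. Hence the continuous map $\z\mapsto\bb+W\m(\z)$ sends the nonnegative orthant into the box $\prod_i[b_i,b_i+g]$. By Brouwer's theorem it has a fixed point in this box.

Let $\z\ge0$ be any solution, and put $Q=\Delta/\eta$. By (\ref{eq:AA}) and Proposition \ref{prop:ward}, for $C=A,B$,
\[
I+gC^\dag(\cX(Q)\otimes I)C=I+\frac{\diag(W\m)\otimes I}{\eta}=I+\frac{\diag(\z-\bb)\otimes I}{\eta}\preceq Q .
\]
So $Q$ is a certificate, with $\|Q\|\le2\alpha/\eta$ and $\|\cX(Q)\|\le1/\eta$. The matrix $H/2\alpha$ is block-encoded with two queries, $\eta\le\alpha$, and $m_i=\mathrm{Re}\,\langle i,0|Y|i,1\rangle$. Theorem \ref{thm:general} and Remark \ref{rem:trace} give both the uniqueness and the algorithm.
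\end{proof}

The weights enter the cost only through $g\le\alpha$. In particular, an MLP with $\tanh$ activation, nonnegative weights and biases at least $\eta$ is evaluated with a number of queries that does not depend on its width or its depth.

\subsection{Simulation on a quantum computer: the free energy}

Now let $W$ be symmetric. Put $J(y)=\frac12(1+y)\ln(1+y)+\frac12(1-y)\ln(1-y)$. For a Hermitian $X$ with $\|X\|\le1$, write $a_i=\langle\sigma_1X\rangle_i$ and $a_i'=\langle\sigma_2X\rangle_i$, and define
\begin{equation}\label{eq:F}
\cF(X)=-\tfrac12\Tr[(T\otimes\sigma_3)X]-\sum_ib_ia_i-\tfrac12\sum_{i,j}w_{ij}(a_ia_j+a_i'a_j')+\tfrac12\Tr J(X).
\end{equation}
For $T=0$ and $X=\diag(\y)\otimes\sigma_1$, this is the energy of \cite{hopfield}. For $T=\beta h/2$, $W=(\beta U/4)I$ and $\bb=0$, the function $2\cF/\beta$ is, up to an additive constant, the BCS free energy of the generalized density matrix $(I-X)/2$. As usual, that functional keeps only the pairing part of the interaction. The minimizers for the Hubbard model were studied by Bach et al.\ \cite{bls}. We give a direct proof of the statement we need.

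\begin{proposition}\label{prop:min}
If $W$ is symmetric, $w_{ij}\ge0$ and $b_i>0$, then the matrix $Y$ of Theorem \ref{thm:main} is a global minimizer of $\cF$.
\end{proposition}

\begin{proof}
Here $\Delta\succ0$, so $m_i>0$ by Proposition \ref{prop:ward}. For any square matrix $N$, the inequality $\ln x\le x-1$ applied to $(I+N)^\dag(I+N)$ gives
\[
\ln|\det(I+N)|\le\mathrm{Re}\Tr N+\tfrac12\Tr N^\dag N .
\]
Let $D=\diag(\mathbf c)\otimes\sigma_1+\diag(\mathbf c')\otimes\sigma_2$ with real $\mathbf c,\mathbf c'$. Apply the inequality to $N=\Delta^{-1/2}DG_\omega\Delta^{1/2}$, which is similar to $DG_\omega$. Summing over $\omega$ and using (\ref{eq:poles}) and Proposition \ref{prop:ward}, we get
\begin{align}
\Tr\ln\cosh(Z+D)-\Tr\ln\cosh Z&\le\Tr DY+\tfrac12\Tr[D\Delta^{-1}D\,\cX(\Delta)]\notag\\
&=\Tr DY+\sum_i\frac{m_i}{z_i}(c_i^2+c_i'^2).\label{eq:cosh}
\end{align}

The function $J$ is the Legendre transform of $\ln\cosh$. By convexity of $J$ in an eigenbasis of a Hermitian $Z'$, we have $\Tr J(X)\ge\Tr XZ'-\Tr\ln\cosh Z'$, with equality for $X=\tanh Z'$. Since $\sigma_2$ anticommutes with $Z$, it anticommutes with $Y$, and so $\langle\sigma_2Y\rangle_i=0$. Put $r_i=a_i-m_i$ and $r_i'=a_i'$. Take $Z'=Z+D$ with $c_i=z_ir_i/m_i$ and $c_i'=z_ir_i'/m_i$. Then (\ref{eq:cosh}) gives
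\[
\Tr J(X)-\Tr J(Y)\ge\Tr[(X-Y)Z]+\sum_i\frac{z_i}{m_i}(r_i^2+r_i'^2).
\]
Insert this into (\ref{eq:F}). The linear terms cancel by (\ref{eq:net}), which leaves
\[
2\big(\cF(X)-\cF(Y)\big)\ge\sum_i\frac{z_i}{m_i}(r_i^2+r_i'^2)-\sum_{i,j}w_{ij}(r_ir_j+r_i'r_j').
\]
Finally $2r_ir_j\le r_i^2m_j/m_i+r_j^2m_i/m_j$, so $\sum_{i,j}w_{ij}r_ir_j\le\sum_ir_i^2(W\m)_i/m_i$, and likewise for $r'$. Since $W\m\le\z$, the right side is nonnegative.
\end{proof}

A small pinning field changes the free energy only slightly, so it can be removed from the statement.

\begin{corollary}[BCS free energy]\label{cor:bcs}
Let $T$ be any Hermitian matrix with a block-encoding of $T/\alpha$, $\alpha\ge1$. Let $W=gI$ with a known $0<g\le\alpha$, and let $\bb=0$. Then $n^{-1}\min\cF$ can be estimated to precision $\alpha\eps$, with probability at least $2/3$, using $\Ot(\eps^{-2})$ queries and $\Ot(k\eps^{-3})$ other gates.
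\end{corollary}

\begin{proof}
Put $\eta=\alpha\eps/4$. Let $F(\lambda)$ be the value of $n^{-1}\min\cF$ for hopping $\lambda T$ and all biases equal to $\eta$. Since $|a_i|\le1$, the desired number is within $\eta$ of $F(1)$. By Proposition \ref{prop:min}, $F(0)=-\eta m-gm^2/2+J(m)$, where $m$ is the positive root of $m=\tanh(\eta+gm)$. We compute it classically to precision $\alpha\eps/4$.

Let $Y_\lambda$ be the minimizer from Proposition \ref{prop:min}, and put $s(\lambda)=-\Tr[(T\otimes\sigma_3)Y_\lambda]/2n\in[-\alpha,\alpha]$. Using $Y_\lambda$ as a trial matrix gives $F(\lambda')\le F(\lambda)+(\lambda'-\lambda)s(\lambda)$. Hence $F(\frac{j+1}r)-F(\frac jr)$ lies between $s(\frac{j+1}r)/r$ and $s(\frac jr)/r$, and
\[
\Big|F(1)-F(0)-\frac1r\sum_{j=0}^{r-1}s(j/r)\Big|\le\frac{2\alpha}r .
\]
Let $r$ be the least power of two with $r\ge8/\eps$. The direct sum of the $r$ networks is again an excitatory network, with hopping $\diag(j/r)\otimes T$. The average above is $\alpha$ times one normalized trace of its equilibrium. By Theorem \ref{thm:main}, this trace is estimated to precision $\eps/4$ with $\Ot(\alpha/\eta\eps)=\Ot(\eps^{-2})$ queries and $\Ot(k/\eps)$ gates per query.
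\end{proof}

In physical units, suppose $h/\Lambda$ is block-encoded. Then the free energy per site is obtained to precision $O(\eps\max\{\Lambda,U,1/\beta\})$. The temperature and the coupling enter the query count only through logarithms, and no spectral gap or regularity of $h$ is assumed.

\section{Quantum simulation of networks with signed weights}
\label{sec:signed}

Without sign conditions, we try a multiple of the identity as the certificate. Define the \emph{gain} of an equilibrium as
\[
\theta=\max_{C=A,B}\big\|gC^\dag(\chi(Z)\otimes I)C\big\| .
\]
If $\theta\le1-\gamma$, then $Q=I/\gamma$ satisfies (\ref{eq:cert}), and $\cX(Q)=\chi(Z)/\gamma$. In this section $\gamma>0$ is known.

\subsection{Hopfield networks and multilayer perceptrons}

Consider $\z=\bb+W\tanh\z$ with any real $W$. Take $\cH=\mathbb C^n$, $H=\diag(\bb)$ and $A|i\rangle=\sum_j\sqrt{|w_{ij}|/g}\,|j\rangle\otimes|i,j\rangle$. Let $B$ be the same map with the signs of $w_{ij}$ inserted. Then $\Phi(X)=\sum_{i,j}w_{ij}X_{jj}|i\rangle\langle i|$, so $\diag(\z)$ is an equilibrium. Both $gA^\dag(X\otimes I)A$ and $gB^\dag(X\otimes I)B$ are given by this formula with $|w_{ij}|$ in place of $w_{ij}$. Theorem \ref{thm:general} with $S=\Gamma=1/\gamma$ gives the following.

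\begin{corollary}\label{cor:signed}
Suppose $\diag(\bb)/\alpha$ is block-encoded with $\alpha\ge1$, and $W$ has row access with parameter $g\le\alpha$. If a solution satisfies
\begin{equation}\label{eq:gain}
\max_i\sum_j|w_{ij}|\,\frac{\tanh z_j}{z_j}\le1-\gamma ,
\end{equation}
then any output $\tanh z_i$ of this solution can be estimated to precision $\eps$ with $\Ot(\alpha/\gamma\eps)$ queries.
\end{corollary}

Condition (\ref{eq:gain}) uses the secant slope of the activation at the solution. So the row sums of $|W|$ may be much larger than one when the neurons are saturated.

\subsection{The Hartree--Fock equation}

Let $h$ be Hermitian, including the chemical potential. Let $V$ be a real symmetric density--density interaction with zero diagonal. The Hartree--Fock equation is
\begin{equation}\label{eq:hf}
P=(I+e^{\beta F})^{-1},\qquad F_{ij}=h_{ij}+\delta_{ij}\sum_lV_{il}P_{ll}-V_{ij}P_{ij}.
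\end{equation}

\begin{corollary}\label{cor:hf}
Suppose $h/\Lambda$ is block-encoded, $\beta\Lambda\ge1$, and $V$ has row access with parameter $U\le\Lambda$. Suppose a solution of (\ref{eq:hf}) satisfies, for a known $\kappa$,
\[
\Big\langle i\Big|\frac{\tanh(\beta F/2)}{2F}\Big|i\Big\rangle\le\kappa\quad\text{for all }i,\qquad 2U\kappa\le1-\gamma .
\]
Then any entry of $P$ can be estimated to precision $\eps$ with $\Ot((1+\Lambda\kappa/\gamma)/\eps)$ queries. The hidden logarithms are taken with $\alpha=\beta\Lambda$.
\end{corollary}

\begin{proof}
Put $Z=-\beta F/2$, so that $P=(I+Y)/2$. Take $g=\beta U/2$ and
\begin{align*}
A|i\rangle&=\sum_j\sqrt{|V_{ij}|/2U}\,\big(|j\rangle|i,j,0\rangle+|i\rangle|i,j,1\rangle\big),\\
B|i\rangle&=\sum_j\sgn(V_{ij})\sqrt{|V_{ij}|/2U}\,\big(-|j\rangle|i,j,0\rangle+|i\rangle|j,i,1\rangle\big).
\end{align*}
Then $\Phi(X)_{ij}=\frac\beta4(V_{ij}X_{ij}-\delta_{ij}\sum_lV_{il}X_{ll})$. So (\ref{eq:hf}) is (\ref{eq:scf}) with $H=-\beta h/2+gA^\dag B$, which is block-encoded with $\alpha=\beta\Lambda$. For $C=A,B$, the matrix $gC^\dag(X\otimes I)C$ is diagonal with entries $\frac\beta4\sum_j|V_{ij}|(X_{ii}+X_{jj})$. The hypothesis says that $\frac\beta4\chi(Z)_{ii}\le\kappa$, so $\theta\le2U\kappa$. Apply Theorem \ref{thm:general} with $\Gamma=1/\gamma$ and $S=\min\{1,4\kappa/\beta\}/\gamma$.
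\end{proof}

\begin{remark}
Since $\tanh(\beta x/2)/2x\le\min\{\beta/4,1/(2|x|)\}$, one can always take $\kappa=\beta/4$. If $F$ has no eigenvalue in $(-E_0,E_0)$, one can take $\kappa=1/(2E_0)$ at every temperature. For a metal, suppose the spectral measure of $F$ at each site gives mass at most $2\nu x$ to $[-x,x]$ for all $x\ge2/\beta$. Since $\|F\|\le3\Lambda$, integration by parts gives $\kappa=\nu\ln(5\beta\Lambda)$. The condition then holds down to temperatures exponentially small in $1/(U\nu)$.
\end{remark}

\section{Lower bounds}
\label{sec:lower}

For the classical bound we use a theorem of Montanaro and Shao \cite{montanaro}. Let $f:[-1,1]\to[-1,1]$ be continuous, and let $d$ be the least degree of a polynomial within $2\eps$ of $f$. Then estimating an entry of $f(C)$ to precision $\eps/4$, for a $4$-sparse Hermitian $C$ with $\|C\|\le1$, needs $\widetilde\Omega(2^{(d-1)/6})$ classical queries.

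\begin{theorem}\label{thm:lower}
The following bounds hold for algorithms with success probability at least $2/3$.
\begin{enumerate}
\item[(a)] For $1\le\eta\le\alpha$ and $\eps\le1/10$, estimating an entry of $Y$ in Theorem \ref{thm:main} needs $\Omega(\alpha/\eta\eps)$ quantum queries. For $\eps\le\min\{1/10,\sqrt\gamma\}$, the problem of Corollary \ref{cor:signed} needs $\Omega(\alpha/\gamma\eps)$ quantum queries.
\item[(b)] For $\eta=1$, $\eps=1/80$ and $4$-sparse $T$ with $\|T\|\le\alpha/4$, estimating an entry of $Y$ in Theorem \ref{thm:main} needs $2^{\Omega(\alpha)}$ classical sparse-access queries in the worst case. The quantum algorithm uses $\Ot(\alpha)$.
\item[(c)] Fix $0<\gamma\le1$ and $\eps<\sqrt{\gamma/8}$. If $1-\gamma$ in (\ref{eq:gain}) is replaced by $1+\gamma$, then $\Omega(n)$ quantum queries are needed, even for feed-forward networks with $\alpha=O(1)$. The same holds if either sign condition of Theorem \ref{thm:main} is dropped.
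\end{enumerate}
\end{theorem}

\begin{proof}
(a) The scalars $0$ and $x\in(0,1/2]$ have block-encodings by plane rotations that differ by $O(x)$ in norm. By the triangle inequality, distinguishing them needs $\Omega(1/x)$ queries.

For the first claim take $n=1$, $W=0$, $b=\eta$, and $T\in\{0,4\eps\eta\}$. The first diagonal entry of $Y$ is $T\chi(\sqrt{T^2+\eta^2})$. It is either $0$ or at least $4\eps\tanh(1)/\sqrt2>2\eps$. Here $x=4\eps\eta/\alpha$.

For the second claim take one neuron with weight $1-\gamma$, so that (\ref{eq:gain}) holds. The biases $0$ and $\operatorname{artanh}(3\eps)-3(1-\gamma)\eps\le3\gamma\eps+27\eps^3$ give the outputs $0$ and $3\eps$. Here $x=O(\gamma\eps/\alpha)$.

(b) Take $W=0$, $b_i=1$ and $T=aC$, where $a=\alpha/4\ge8$. Sparse access gives a block-encoding of $T/\alpha=C/4$ \cite{gslw}. Since $Z^2=(T^2+I)\otimes I$, we have $\langle i,0|Y|j,1\rangle=\langle i|f(C)|j\rangle$ with $f(x)=\chi(\sqrt{1+a^2x^2})$. Now $f(0)>0.76$ and $f(4/a)<0.25$. So a polynomial within $1/10$ of $f$ is bounded by $1.1$ on $[-1,1]$, and its derivative has modulus at least $0.3a/4$ somewhere in $[0,1/2]$. By Bernstein's inequality its degree is $\Omega(a)$. The theorem quoted above applies.

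(c) Take an odd number $N$ of input neurons with unknown biases $\pm1$. Connect them with weights $1/N$ to one neuron, and follow it by a chain of neurons with weights $1+\gamma$. All other biases are zero. The left side of (\ref{eq:gain}) is at most $1+\gamma$. The averaging neuron has an output of size $\Omega(1/N)$, whose sign is the majority of the unknown biases. For $0\le y\le\sqrt{\gamma/8}$,
\[
\tanh((1+\gamma)y)\ge(1+\gamma)y\,(1-4y^2/3)\ge(1+\gamma/2)y .
\]
By monotonicity, the output after $O(\gamma^{-1}\log N)$ links has the same sign and size at least $\sqrt{\gamma/8}$. Estimating it computes the majority, which needs $\Omega(N)=\Omega(n)$ quantum queries \cite{beals}.

The weights here are nonnegative, so the condition on the biases cannot be dropped. For the condition on the weights, add one input neuron with bias $1$. Raise every other bias by $2$, and give every other neuron the weight $-2/\tanh1$ from the new one. All biases are now at least $1$, and the outputs are unchanged.
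\end{proof}

\section{Conclusions}

We showed that an equilibrium of a sigmoid network or of a self-consistent field can be read from a single linear system whenever it has a certificate. For excitatory networks, including the BdG gap equation with a pinning field, the Ward identity supplies the certificate at every coupling strength. So in this class the cost of nonlinearity does not grow with a number of layers or iterations, and the exponential query speedup of the linear problem is kept.

The classical lower bound concerns general sparse hopping matrices. We do not claim an exponential speedup on lattices of fixed dimension, where classical methods can use locality \cite{prodan}, or for networks without hopping. Several questions remain. One is whether other broken symmetries give certificates for frustrated interactions. Another is whether the bound $\Ot(\eps^{-2})$ for the free energy is optimal. Finally, we have treated the evaluation of a network and not its training. It would be interesting to know which learning rules have fixed points with a certificate.

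\end{document}
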